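# A One-Step Proof of the Tight Optimistic Estimate for Subgroup Set Discovery

Claude

*Autonomous unpublished manuscript*

***Abstract*—Branch-and-bound search for a subgroup set needs an upper bound on the gain that any part of a candidate subgroup can bring. Belfodil et al. showed that the gain of the candidate's positive objects is such a bound, and a tight one. We give a three-sentence proof that uses a single comparison, with no intermediate set and no lemma. As in the original proof, the quality measure is assumed to respect ROC dominance between arbitrary sets of objects. Requiring this only between subgroups, as the original definition literally does, makes the statement false. The underlying monotonicity idea is classical, and the simplification is a modest one, since the original proof is already short.**

***Index Terms*—Subgroup Discovery, Optimistic Estimates, Branch and Bound.**

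## I. Introduction

Subgroup discovery (SD) searches labeled data for describable sets of objects in which a target class is unusually frequent [2]. Exact algorithms rely on *optimistic estimates*, which bound the quality of every refinement of a candidate and so allow a whole branch to be discarded [2], [3]. Tight estimates, which some subset of the candidate attains, were studied in [4].

The algorithm `FSSD` [1] builds a set of subgroups greedily, so it must bound the *gain* that a refinement brings to the subgroups already chosen. Its main theorem [1, Theorem 1] states that the best part of a candidate consists of exactly its positive objects. Earlier arguments for bounds of this kind fall into three families.

**(1) Geometric approach.** Morishita and Sese [5] bound a convex measure by its values at the corners of a region of feasible counts. Nijssen et al. [6] sharpen this bound in ROC space. Hämäläinen [7] replaces convexity by monotonicity axioms and follows the boundary of the region. These results concern one pattern at a time.

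**(2) Two-step approach.** For a single pattern and a measure monotone in both rates, one first sets the false positive rate to zero. One then checks that the resulting bound can only decrease under refinement. See Kameya and Sato [8] and the short account in [9, Sec. 2.7].

**(3) Rate-by-rate approach.** The proof in [1] is the closest earlier work and the only proof we know of the statement for subgroup sets. It derives separate inequalities for the true and false positive rates of two unions, the second by way of a third set. A related bound for rule sets under misclassification loss appears in [10, Theorem 1].

**Contributions.** We prove the theorem of [1] by looking only at the objects that enter or leave the covered set when a refinement is replaced by the positive part of the candidate. Comparing sets by the positives gained and the negatives lost is not our idea: it is the order behind the theory of relevance [11]. Applying it directly to the two unions removes the intermediate steps of (2) and (3). The proof covers every subgroup set and every measure that respects ROC dominance on all sets of objects, which is the hypothesis used in [1]. We also show that this hypothesis cannot be restricted to subgroups.

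**Outline.** Sec. II fixes notation and Sec. III defines the estimates. Sec. IV gives the proof and compares it with the earlier ones. Sec. V concludes. The Appendix examines the hypothesis and is not needed for the proof.

## II. Preliminaries

### A. Objects and subgroups

Let $\mathcal G$ be a finite set of objects, partitioned into nonempty sets $\mathcal G^+$ of *positives* and $\mathcal G^-$ of *negatives*. A pattern language determines a family $\mathbb S\subseteq\wp(\mathcal G)$ of *subgroups*. We assume nothing about this family. A *subgroup set* is any $\mathcal S\subseteq\mathbb S$, and it *covers* the objects in $\bigcup\mathcal S$.

### B. Quality measures

A *measure* is a function $\phi:\wp(\mathcal G)\to\mathbb R$. The true and false positive rates of $X\subseteq\mathcal G$ are

$$tpr(X)=\frac{|X\cap\mathcal G^+|}{|\mathcal G^+|},\qquad fpr(X)=\frac{|X\cap\mathcal G^-|}{|\mathcal G^-|}.$$

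**Definition 1.** A measure $\phi$ is *SD-compatible* if, for all $X,Y\subseteq\mathcal G$,

$$tpr(X)\ge tpr(Y)\ \text{ and }\ fpr(X)\le fpr(Y)\quad\Longrightarrow\quad\phi(X)\ge\phi(Y).$$

**N.B.** Definition 1 of [1] is printed with $X,Y\in\mathbb S$. The proof in [1], however, applies it to unions that need not be subgroups, so it uses the definition above. Appendix A shows that the theorem fails under the narrower reading.

## III. Problem Definition

**Definition 2.** The *marginal contribution* of $s\subseteq\mathcal G$ to a subgroup set $\mathcal S$ is

$$\phi_{\mathcal S}(s)=\phi\Big(\bigcup\mathcal S\cup s\Big)-\phi\Big(\bigcup\mathcal S\Big).$$

**Definition 3.** Let $f,f^{oe}:\wp(\mathcal G)\to\mathbb R$. Then $f^{oe}$ is an *optimistic estimate* of $f$ if $f(t)\le f^{oe}(s)$ whenever $t\subseteq s\subseteq\mathcal G$. It is *tight* if, for every $s$, equality holds for some $t\subseteq s$.

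**Problem Statement.** Given an SD-compatible measure $\phi$ and a subgroup set $\mathcal S$, find a tight optimistic estimate of $\phi_{\mathcal S}$.

## IV. A One-Step Proof

### A. The tight optimistic estimate

**Theorem 1** (Belfodil et al. [1]). *For every measure $\phi$ that is SD-compatible in the sense of Definition 1 and every subgroup set $\mathcal S$, the map $s\mapsto\phi_{\mathcal S}(s\cap\mathcal G^+)$ is a tight optimistic estimate of $\phi_{\mathcal S}$.*

*Proof.* For $t\subseteq s$, replacing $t$ by $s\cap\mathcal G^+$ in $\bigcup\mathcal S\cup t$ adds only positives (from $s\cap\mathcal G^+$) and removes only negatives (from $s\setminus\mathcal G^+$). This cannot lower $tpr$ or raise $fpr$, so it cannot lower $\phi$. Hence $\phi_{\mathcal S}(t)\le\phi_{\mathcal S}(s\cap\mathcal G^+)$, with equality at $t=s\cap\mathcal G^+$. □

**WRAcc measure.** Put $\alpha=|\mathcal G^+|/|\mathcal G|$. The measure $\mathrm{WRAcc}=\alpha(1-\alpha)(tpr-fpr)$ is SD-compatible. Theorem 1 therefore gives the estimate used by `FSSD`, in the form

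$$\mathrm{WRAcc}^{oe}_{\mathcal S}(s)=\frac{1-\alpha}{|\mathcal G|}\,\Big|(s\cap\mathcal G^+)\setminus\bigcup\mathcal S\Big|.$$

### B. Discussion

Write $U=\bigcup\mathcal S$ and $s^+=s\cap\mathcal G^+$. The proof in [1] treats the two rates by different arguments. It gets the inequality for $tpr$ from the inclusion $t\cap\mathcal G^+\subseteq s^+$. For $fpr$ it passes through the third set $U$:

$$fpr(U\cup s^+)=fpr(U)\le fpr(U\cup t).$$

The two-step argument [8], [9], carried over to subgroup sets, invokes monotonicity twice and passes through $t\cap\mathcal G^+$:

$$\phi_{\mathcal S}(t)\le\phi_{\mathcal S}(t\cap\mathcal G^+)\le\phi_{\mathcal S}(s^+).$$

The proof above needs neither chain. It involves only the two sets named in the conclusion and invokes SD-compatibility once. It also uses no fact about $U$, because the objects already covered neither enter nor leave. All three proofs rest on the same monotonicity, so the saving lies in the steps removed and not in a new principle.

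## V. Conclusion

For measures that respect ROC dominance on all sets of objects, the estimate of `FSSD` follows from one observation: replacing any part of a candidate by the candidate's positive part can only add positives and remove negatives.

## References

[1] Adnene Belfodil, Aimene Belfodil, A. Bendimerad, P. Lamarre, C. Robardet, M. Kaytoue, and M. Plantevit. FSSD - A fast and efficient algorithm for subgroup set discovery. In *DSAA*, 2019. HAL hal-02355503.

[2] S. Wrobel. An algorithm for multi-relational discovery of subgroups. In *PKDD*, pages 78–87, 1997.

[3] G. I. Webb. OPUS: An efficient admissible algorithm for unordered search. *J. Artif. Intell. Res.*, 3:431–465, 1995.

[4] H. Grosskreutz, S. Rüping, and S. Wrobel. Tight optimistic estimates for fast subgroup discovery. In *ECML/PKDD*, pages 440–456, 2008.

[5] S. Morishita and J. Sese. Traversing itemset lattices with statistical metric pruning. In *PODS*, 2000.

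[6] S. Nijssen, T. Guns, and L. De Raedt. Correlated itemset mining in ROC space: A constraint programming approach. In *KDD*, 2009.

[7] W. Hämäläinen. General upper bounds for well-behaving goodness measures on dependency rules. arXiv:1405.1339, 2014.

[8] Y. Kameya and T. Sato. RP-growth: Top-k mining of relevant patterns with minimum support raising. In *SDM*, pages 816–827, 2012.

[9] Y. Kameya. Towards efficient discriminative pattern mining in hybrid domains. arXiv:1908.06801, 2019.

[10] M. Ciaperoni, H. Xiao, and A. Gionis. Efficient exploration of the Rashomon set of rule set models. In *KDD*, 2024. arXiv:2406.03059.

[11] G. C. Garriga, P. Kralj, and N. Lavrač. Closed sets for labeled data. *J. Mach. Learn. Res.*, 9:559–580, 2008.

## Appendix

### A. Compatibility on subgroups alone is not enough

**Proposition 1.** *If Definition 1 is required only for $X,Y\in\mathbb S$, then Theorem 1 is false, even for a measure that depends only on $(tpr,fpr)$.*

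*Proof.* Let $\mathcal G$ consist of one positive $p$ and one negative $n$, with a single Boolean attribute that is true for both. In the pattern language of [1], the only subgroup is $\mathcal G$, so every measure satisfies the restricted definition. Take $\phi=tpr+fpr$, $\mathcal S=\emptyset$ and $t=s=\mathcal G$. Then

$$\phi_{\mathcal S}(t)=2>1=\phi_{\mathcal S}(\{p\})=\phi_{\mathcal S}(s\cap\mathcal G^+).\qquad\square$$

### B. A converse

Suppose that every singleton is a subgroup, as happens when some numerical attribute takes pairwise distinct values. For measures determined by the two rates, the hypothesis of Theorem 1 is then also necessary.

**Proposition 2.** *Assume that every singleton is a subgroup and that $\phi$ depends only on $(tpr,fpr)$. If $s\mapsto\phi_{\mathcal S}(s\cap\mathcal G^+)$ is an optimistic estimate of $\phi_{\mathcal S}$ for every subgroup set $\mathcal S$, then $\phi$ is SD-compatible.*

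*Proof.* Any $Z\subseteq\mathcal G$ equals $\bigcup\mathcal S$ for the subgroup set $\mathcal S$ made of its singletons. For a positive $p$, the choice $s=\{p\}$, $t=\emptyset$ gives $\phi(Z)\le\phi(Z\cup\{p\})$. For a negative $n$, the choice $s=t=\{n\}$ gives $\phi(Z\cup\{n\})\le\phi(Z)$. Thus adding a positive or removing a negative never lowers $\phi$.

Now let $tpr(X)\ge tpr(Y)$ and $fpr(X)\le fpr(Y)$. Add positives to $Y$ and remove negatives from it, one at a time, until the resulting set $Y'$ has as many of each as $X$. Then $\phi(Y)\le\phi(Y')=\phi(X)$. □
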